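# When Does a Quantum Reward Oracle Help a Contextual Bandit? A Characterization by Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum access to rewards lowers the regret of multi-armed and linear bandits from $\sqrt T$ to $\mathrm{polylog}\,T$. The algorithms that achieve this call the oracle of one arm many times. A contextual bandit does not allow such repetition, because each context lasts one round and may never return. We determine when the speedup survives.

For every reward class and every known context distribution, we show that an explicit coefficient $C_T$ gives the minimax quantum regret, up to logarithmic factors in the horizon and the class size. The coefficient involves only classical samples and statistical queries. The upper bound uses two oracle calls per round and keeps one qubit between rounds. The lower bound allows unlimited quantum memory and rests on Grothendieck's inequality.

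As consequences, sparse linear rewards in dimension $d$ can force regret $\tilde\Theta(\min\{\sqrt T,\sqrt d\})$ at constant sparsity, and a class with eluder dimension $O(\log T)$ can admit essentially no speedup. In contrast, conjunctions of $n$ variables have regret $\mathrm{poly}(n,\log T)$ at every noise level.

## 1 Introduction

| Reward class | Lower bound | Upper bound |
|---|---|---|
| Any class with covering number $N$ | $C_T$ | $(C_T+1)\log(eN)$ |
| $s$-sparse linear, two opposite actions | $\min\{\sqrt T,\sqrt d\}$ | $s\log(2d)\min\{\sqrt T,\sqrt d\}$ |
| Parities of $n$ bits | $\min\{\sqrt T,2^{n/2}\}$ | $n\min\{\sqrt T,2^{n/2}\}$ |
| Monotone conjunctions of $n$ bits | | $n^3$ |

*Table 1: Our regret bounds for a constant number $q\ge2$ of oracle calls per round, omitting constants and powers of $\log T$.*

In a quantum bandit, playing an arm gives the learner a call to a unitary that prepares the arm's reward distribution. Wan et al. [1] showed that multi-armed and linear bandits then have regret polylogarithmic in the horizon $T$. Speedups followed for kernel bandits [2] and reinforcement learning [3], as did logarithmic lower bounds [4]. The algorithms rely on quantum mean estimation, which reaches accuracy $\epsilon$ by calling the same unitary about $1/\epsilon$ times.

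Contexts take this tool away. A recommender may be able to run a coherent simulation of the current user a few times, but the next user has different mean rewards and a different oracle. Any substantial speedup must come from combining many different oracles coherently.

Hu et al. [6] showed that this is possible when estimating a single number. Their oracles have nearly equal means, and each is called $O(\log(1/\epsilon))$ times. In a contextual bandit, the means vary freely and are linked only through a reward class. To our knowledge, it has been open which classes retain a speedup and how large it is.

### 1.1 Our Results

#### The Characterization

A statistical query [7] asks for the correlation between the reward and a bounded test function. We show that a quantum reward oracle is worth, up to logarithmic factors, ordinary samples together with statistical queries of tolerance $1/m$ at the price of $m$ rounds. The coefficient $C_T$, defined in (2), is the worst-case price in regret of one unit of such information.

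**Theorem (Informal Statement of Theorem 1).** *Every reward class with covering number $N$ can be learned with regret $O((C_T+1)\log(eN)\log^4T)$, using two oracle calls per round and one qubit of memory between rounds.*

**Theorem (Informal Statement of Theorem 2).** *For every reward class with means in $[1/4,3/4]$, every learner with $q$ calls per round has regret $\Omega(C_T/q^2)-1$, whatever its quantum memory.*

Both theorems concern a known context distribution and learners that choose a policy before each context arrives. We place no limit on computation.

#### Implications and Related Work

**• Sparsity.** Sparse models are useful when regret depends only logarithmically on the dimension $d$.

**Our Contribution [Corollary 1].** With contexts, regret cannot be polylogarithmic in both $d$ and $T$, even at sparsity one. For the class we consider, the rate is $\min\{\sqrt T,\sqrt d\}$.

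**Related Work.** On the fixed action set $[-1,1]^d$, regret polylogarithmic in both is achievable [5].

**• General Function Approximation.** With a fixed set of $K$ arms, every reward class has regret $O(K\log T)$ [1].

**Our Contribution [Corollary 1].** We exhibit a two-action class with $O(T)$ members and eluder dimension $O(\log T)$ whose quantum regret is $\Omega(\sqrt T)$.

**Related Work.** Classical regret is controlled by the eluder dimension [10], the information ratio [11] and the decision-estimation coefficient [12]. Our coefficient resembles the last two. The bounds in [12] also leave a gap logarithmic in the class size.

**• Noisy Classification.** Here the learner predicts a label, and a correct prediction raises the mean reward by a small amount.

**Our Contribution [Corollary 2].** Learnability from few statistical queries, with tolerance proportional to the target error, gives polylogarithmic regret however small that amount is.

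**Related Work.** Orthogonal families are the classical obstruction to statistical query learning [8]. The linear term in our coefficient is a version of Feldman's average discrimination [9].

### 1.2 Technical Overview

**Upper bound.** We treat a policy as a single arm whose mean is averaged over contexts, as Hanna, Yang and Fragouli [13] do for classical linear rewards. Each round rotates one qubit by an angle determined by the current mean reward, using the gearbox circuit of Wiebe and Kliuchnikov [14]. Over $m$ rounds, the difference between the angles predicted by two models grows linearly in $m$, although no context need repeat. We read the angle at doubling block lengths, as in robust phase estimation [15].

We draw the largest block length from a heavy-tailed distribution. A wrong model is then rejected with probability *linear* in its discrepancy, at polylogarithmic expected cost. Greedy elimination, in the style of [24], turns this into a regret bound.

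**Lower bound.** We refine the hybrid argument [16] by splitting the disturbance of each round into two parts.

- Parts of the first kind are orthogonal across rounds, so they accumulate like classical noise.
- Parts of the second kind accumulate coherently, but each is an average over a fresh context. To first order, it is a statistical query with a vector-valued test.

Grothendieck's inequality shows that vector-valued tests are at most twice as informative as scalar ones. A stopping rule then charges information to the regret paid for it.

Similar splittings appear in quantum metrology [18], and stopped hybrid arguments appear in quantum bandits [17]. Grothendieck's inequality was applied to one-query algorithms in [19].

### 1.3 Paper Organization

Section 2 gives the model. Section 3 presents the coefficient, the algorithm and the two theorems, and Section 4 applies them. Full proofs of the theorems are in the appendices.

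## 2 Notation and Models

**Notation.** The context set $\mathcal X$ and action set $\mathcal A$ are finite, and no bound depends on their sizes. Contexts have a known distribution $\mathcal D$. A policy $\pi$ maps contexts to distributions over actions. We write $\mathbb E_\pi$ for the expectation over $z=(x,a)$ with $x\sim\mathcal D$ and $a\sim\pi(\cdot\mid x)$.

For a function $f$ on $\mathcal X\times\mathcal A$, let $V_f(\pi)=\mathbb E_\pi f$ and $V_f^*=\max_\pi V_f(\pi)$. A *test* is a function $\sigma:\mathcal X\times\mathcal A\to[-1,1]$. The symbol $\operatorname{avg}$ denotes a uniform average, and $X,Y,Z$ are the Pauli matrices. We assume $T\ge2$.

**Reward Classes.** The mean reward $f_\star$ belongs to a known class $\mathcal F$ of functions with values in $[0,1]$. Let $N$ be the size of the smallest subset of $\mathcal F$ that is a $T^{-2}$-net in the supremum norm.

**Quantum Contextual Bandits.** The learner holds a classical record and a quantum memory. Round $t$ proceeds as follows.

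1. The learner chooses a policy $\pi_t$ from its record.
2. A fresh context and an action from $\pi_t$ are drawn. The pair $z_t$ joins the record.
3. The learner performs any quantum computation with at most $q$ calls to a unitary $O_t$, its inverse, or their controlled versions. Measurement outcomes join the record.

The oracle satisfies
$$O_t|0\rangle=\sqrt{1-p}\,|\xi_0\rangle|0\rangle+\sqrt p\,|\xi_1\rangle|1\rangle,\qquad p=f_\star(z_t).$$
The unit vectors $\xi_0,\xi_1$ and the action of $O_t$ on other inputs are arbitrary, and may change every round. The oracle of [1] for rewards in $[0,1]$ takes this form after a controlled rotation [23].

The regret is $\mathbb E\sum_{t\le T}(V^*_{f_\star}-V_{f_\star}(\pi_t))$. We write $R_T^{(q)}$ for its minimax value, where the maximum is over $f_\star\in\mathcal F$ and the oracles.

Choosing the policy first is the usual protocol in interactive decision making [12], and classically it loses no generality. Here it is an assumption, since a quantum learner could measure its memory after seeing the context and before acting. The lower bounds of Corollary 1 cover those learners too.

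**Grothendieck's Inequality.** For a real matrix $(A_{ij})$ and vectors $v_i,u_j$ in the unit ball of a real Hilbert space,
$$\sum_{i,j} A_{ij}\langle v_i,u_j\rangle\le 2\max_{s_i,\sigma_j\in\{\pm1\}}\sum_{i,j} A_{ij}s_i\sigma_j$$
(see [20]). Maximizing over the $v_i$ gives the form we use. For finitely many real functions $h_i$ and any map $u$ into the unit ball,
$$\operatorname{avg}_i\|\mathbb E_\pi[h_iu]\|\le2\max_\sigma\operatorname{avg}_i|\mathbb E_\pi[\sigma h_i]|.\tag{1}$$
This includes complex Hilbert spaces, viewed as real ones.

## 3 Characterization of the Quantum Regret

### 3.1 The Coefficient

For a difference $h$ of two reward functions, define
$$\iota(h;\pi,\sigma)=\mathbb E_\pi h^2+|\mathbb E_\pi[\sigma h]|.$$
The first term is the rate at which classical samples detect $h$. The second is the change that $h$ causes in a statistical query.

For a finite nonempty $U\subseteq\mathcal F$, let $g_U=\operatorname{avg}_{f\in U}f$ and
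$$\Delta_U(\pi)=\min_{f\in U}V_f^*-V_{g_U}(\pi),\qquad I_U(\pi,\sigma)=\operatorname{avg}_{f\in U}\,\iota(f-g_U;\pi,\sigma).$$
Thus $\Delta_U(\pi)$ is the average shortfall of $\pi$ from a value that every model in $U$ can attain. Our coefficient is
$$C_T=\sup_U\ \inf_{\pi,\sigma}\ \frac{\Delta_U(\pi)}{1/T+I_U(\pi,\sigma)}.\tag{2}$$
Singletons show that $C_T\ge0$.

*Example 1.* Take one context and $K\ge2$ arms. Let $U$ consist of the $K$ models that raise one arm from $1/2$ to $1/2+\epsilon$. Then $\Delta_U\asymp\epsilon$ and $\max I_U\asymp\epsilon^2/K+\epsilon/K$, so the ratio is of order $\min\{\epsilon T,K\}$. Without the statistical query term, it would be $\min\{\epsilon T,K/\epsilon\}$. Maximizing the latter over $\epsilon$ gives the classical rate $\sqrt{KT}$.

### 3.2 An Algorithm with One Qubit of Memory

The following lemma contains all the quantum processing. Once it is available, the learner never needs to consider individual contexts.

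**Lemma 1.** *There is a procedure $\mathrm{Test}(\pi,\sigma)$ that plays $\pi$ for a random positive number of rounds and then rejects some reward functions. Its length is independent of the past and has mean $\Lambda=O(\log^2T)$. It makes two calls per round and keeps one qubit between rounds. It rejects $f_\star$ with probability at most $1/(2T^2)$, and every $f$ with values in $[0,1]$ satisfies*
$$\iota(f-f_\star;\pi,\sigma)\le92\,\Pr[f\text{ is rejected}]+23/T.$$

Let $\mathcal F_0\subseteq\mathcal F$ be a net of size $N$. Put $\bar C=C_T+1$ and $M=350\,\bar C(1+\ln N)$.

A *phase with benchmark $v$* starts from $U=\{f\in\mathcal F_0:V_f^*\ge v\}$. While $U\neq\emptyset$, it repeats the following *step*:

- Choose $\pi,\sigma$ with $\Delta_U(\pi)\le\bar C\,(1/T+I_U(\pi,\sigma))$.
- Run $\mathrm{Test}(\pi,\sigma)$ and $\mathrm{Test}(\pi,1)$, and remove all rejected functions from $U$.

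**Algorithm 1 (search for the optimal value).**

1. Set $[v_-,v_+]=[0,1]$.
2. Repeat $\lceil\log_{3/2}T\rceil$ times:
   - Put $\epsilon=v_+-v_-$ and $v=v_+-\epsilon/3$.
   - Run a phase with benchmark $v$ for at most $\lceil2\log_2T\rceil\lceil6M/\epsilon\rceil$ steps.
   - If $U$ is empty, set $v_+=v$. Otherwise set $v_-=v-\epsilon/3$.
3. Run a phase with benchmark $v_-$. If $U$ empties, take steps with an arbitrary policy.

Play ends after $T$ rounds.

**Theorem 1.** *Algorithm 1 has regret $O\big((C_T+1)\log(eN)\log^4T\big)$. In particular, this bounds $R_T^{(q)}$ for every $q\ge2$.*

*Proof Outline.* Up to a term $O(\bar C/T)$, the shortfall of a step from $v$ is at most $O(\bar C)$ times the expected fraction of $U$ that it removes. These fractions sum to at most $1+\ln N$. Each phase therefore nearly earns its benchmark until it refutes that benchmark, and $O(\log T)$ phases locate the optimal value. Appendix A gives the details. ∎

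### 3.3 A Matching Lower Bound

**Theorem 2.** *If all functions in $\mathcal F$ take values in $[1/4,3/4]$, then for every $q\ge1$,*
$$R_T^{(q)}\ge\frac{C_T}{4000\,q^2}-1.$$

*Proof Outline.* Fix $U$ and run the learner on $g_U$. Stop when its total shortfall reaches a small multiple of the ratio in (2), divided by $q^2$. The total information of the policies played is then small. By the hybrid argument and (1), the learner behaves similarly under some $f\in U$. Under that model, the shortfall is regret. Appendix B gives the details. ∎

## 4 Implications

In Sections 4.1 and 4.2, the actions are $a=\pm1$ and the rewards are
$$f_\phi(x,a)=\tfrac12+a\,\phi(x),\qquad \phi\in\Phi,\quad|\phi|\le\tfrac14.$$
Norms of functions are taken under $\mathcal D$. For a finite $U\subseteq\Phi$ with mean $\bar\phi$, put
$$\beta(U)=\operatorname{avg}_\phi\|\phi-\bar\phi\|_1,\qquad\kappa(U)=\max_{s:\mathcal X\to[-1,1]}\operatorname{avg}_\phi|\mathbb E_{\mathcal D}[s(\phi-\bar\phi)]|.$$

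Under any policy, a test acts through $s(x)=\sum_a\pi(a\mid x)\,a\,\sigma(x,a)$. Every $s$ arises from $\sigma(x,a)=a\,s(x)$. Since $V^*_{f_\phi}=1/2+\|\phi\|_1$,
$$C_T=\sup_U\frac{\big(\min_{\phi\in U}\|\phi\|_1-\|\bar\phi\|_1\big)_+}{1/T+\operatorname{avg}_\phi\|\phi-\bar\phi\|_2^2+\kappa(U)}.\tag{3}$$
The numerator is at most $\beta(U)$.

### 4.1 Sparsity and General Function Approximation

**Corollary 1.** *(a) If $\Phi$ lies in a linear space of dimension $m$, then $C_T\le2\min\{\sqrt T,\sqrt m\}$.*

*(b) Let $\gamma=1/(4\sqrt T)$. Suppose that $\Phi$ contains $\pm\gamma\chi_1,\dots,\pm\gamma\chi_m$, where the $\chi_j$ are orthonormal and $\pm1$-valued. Then $C_T\ge\frac16\min\{\sqrt T,\sqrt m\}$. Moreover, the worst-case regret is $\Omega(\min\{\sqrt T,\sqrt m\}/q^2)-1$ even for learners that measure after seeing the context and before acting.*

*Proof.* (a) The denominator in (3) is at least $1/T+\beta^2\ge2\beta/\sqrt T$, which gives the first bound.

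For the second, we use Lewis's theorem [21]. It states that an $m$-dimensional subspace of $L_1(\mathcal D)$ has a basis $b=(b_1,\dots,b_m)$ with $\mathbb E[bb^\top/\|b\|]=I$, where $0/0=0$. Taking traces gives $\mathbb E\|b\|=m$.

Put $u=b/\|b\|$. For $h=\langle b,\theta\rangle$, we have $\mathbb E[hu]=\theta$, and Cauchy–Schwarz gives
$$\|h\|_1\le\sqrt{\mathbb E\|b\|\cdot\mathbb E[h^2/\|b\|]}=\sqrt m\,\|\theta\|.$$
By (1), $\beta(U)\le2\sqrt m\,\kappa(U)$.

(b) Take $U=\{\pm\gamma\chi_j\}$, so that $\bar\phi=0$. Cauchy–Schwarz and Bessel's inequality give $\kappa(U)\le\gamma/\sqrt m$. Hence (3) is at least $\gamma/(1/T+\gamma^2+\gamma/\sqrt m)$, which proves the bound on $C_T$. The final assertion is proved in Appendix B.3. ∎

**Sparse linear rewards.** Let $x$ be uniform on $\{\pm1\}^d$, and let
$$\Phi=\{\langle\theta,\cdot\rangle:\|\theta\|_0\le s,\ \|\theta\|_1\le1/4\}.$$
Both parts apply with $m=d$, and $\log N=O(s\log(dT))$. For constant $s$ and constant $q\ge2$, the minimax regret is $\tilde\Theta(\min\{\sqrt T,\sqrt d\})$.

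**Parities.** Let $\Phi$ consist of $\pm\gamma$ times the parities of $n$ uniform bits. Both parts apply with $m=2^n$.

The eluder dimension of this class is at most $n+1$ at every scale. Indeed, two members differ by either $0$ or $2\gamma$ at each point. If they agree on some contexts, they agree on the affine span of those contexts over $\mathbb F_2$.

Taking $n=\lceil\log_2T\rceil$ gives regret $\Omega(\sqrt T)$ with $O(T)$ models and eluder dimension $O(\log T)$.

### 4.2 Noisy Classification

**Corollary 2.** *Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. Suppose that, for every $\eta\in[1/T,1]$, a deterministic algorithm learns $\mathcal H$ under $\mathcal D$ to error $\eta$ with at most $Q$ statistical queries of tolerance $\eta/Q$. Then for every $\gamma\in(0,1/4]$, the class $\Phi=\gamma\mathcal H$ has $C_T\le8Q^2\ln T$.*

*Proof.* Fix $U$, and let $\bar h$ be the mean of its concepts. A statistical query has the form $k(x)+y\,s(x)$, where $y$ is the label and $|s|\le1$. Answer each query with $\mathbb E[k+\bar hs]$.

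By Markov's inequality and a union bound, these answers are valid for all but a fraction $Q^2\kappa/(\gamma\eta)$ of the concepts in $U$. All remaining concepts are within error $\eta$ of the same output. Hence, for independent uniform concepts $h,h'$ of $U$,
$$\Pr\big[\mathcal D(h\ne h')>2\eta\big]\le\frac{2Q^2\kappa}{\gamma\eta}.$$
Integrating gives $\mathbb E\,\mathcal D(h\ne h')\le2/T+4Q^2\kappa\ln T/\gamma$. Therefore
$$\beta(U)\le2\gamma\,\mathbb E\,\mathcal D(h\ne h')\le1/T+8Q^2\kappa\ln T,$$
and (3) finishes the proof. ∎

Monotone conjunctions of $n$ bits satisfy the hypothesis with $Q=2n$ under every distribution [7]. The algorithm keeps the variables whose estimate of $\Pr[x_i=0,y=1]$ is at most $\eta/(2n)$.

Their quantum regret is thus $O(n^3\log^5T)$ for every $\gamma$, although they span a space of dimension $2^n$. Classically, with uniform contexts and $\gamma\asymp T^{-1/2}$, the usual two-point argument gives regret $\Omega(\sqrt T)$.

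### 4.3 Linear Rewards

The coefficient is also easy to bound for arbitrary action sets when $f_\theta(z)=\langle\varphi(z),\theta\rangle$ with $\theta\in\mathbb R^d$.

**Corollary 3.** *Linear rewards satisfy $C_T\le d$.*

*Proof.* Fix $U$, with mean parameter $\bar\theta$, and let $\pi_\theta$ be optimal for $\theta$. We may assume $\Delta_U(\pi_\theta)>0$ for all $\theta\in U$, since otherwise the infimum in (2) is nonpositive.

Rescale the expected best action of [13] by setting $b_\theta=\mathbb E_{\pi_\theta}[\varphi]/\Delta_U(\pi_\theta)$. Then $\langle b_\theta,\theta-\bar\theta\rangle\ge1$.

A barycentric spanner [22] consists of at most $d$ of these vectors, $b_{\theta_j}$, such that every $b_\theta$ is a combination of them with coefficients in $[-1,1]$. Thus
$$1\le\sum_j\operatorname{avg}_\theta|\langle b_{\theta_j},\theta-\bar\theta\rangle|\le\sum_j\frac{I_U(\pi_{\theta_j},1)}{\Delta_U(\pi_{\theta_j})}.$$
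Some term is at least $1/d$. ∎

## 5 Conclusions

Up to logarithmic factors, the regret of a quantum contextual bandit is determined by classical samples and statistical queries, and one qubit of memory attains it. Three questions remain:

- Can the same bound be reached without knowing $\mathcal D$?
- Can measuring between the context and the action help for some classes?
- Does a finer coefficient close the gap of $\log N$?

# Appendices

## A Proof of Theorem 1

**Theorem (Restatement of Theorem 1).** *Algorithm 1 has regret $O((C_T+1)\log(eN)\log^4T)$.*

### A.1 Proof of Lemma 1

Define
$$w(p)=p^2+(1-p)^2,\qquad\alpha(p)=\arctan\frac p{1-p}\in[0,\pi/2].$$
On $[0,1]$, we have $1/2\le w\le1$, $\alpha'=1/w\in[1,2]$ and $|\alpha''|\le8$.

**One round.** After observing $z_t$, draw a sign $s_t$ with mean $\sigma(z_t)$. Then:

1. Apply $O_t$ to a fresh register.
2. Controlled on its reward bit being $1$, apply $is_tZ$ to the memory qubit.
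3. Apply $O_t^\dagger$, and measure whether the register is $|0\rangle$.

Let $|\perp\rangle=O_t^\dagger(-\sqrt p\,|\xi_0\rangle|0\rangle+\sqrt{1-p}\,|\xi_1\rangle|1\rangle)$, which is orthogonal to $|0\rangle$. Just before the measurement, a memory state $\psi$ has become
$$|0\rangle\otimes\big((1-p)I+ips_tZ\big)\psi+\sqrt{p(1-p)}\;|\perp\rangle\otimes(-I+is_tZ)\psi.$$

Both operators on the memory are multiples of unitaries. With probability $w(p)$, independently of $\psi$, the first outcome occurs and applies $e^{is_t\alpha(p)Z}$. We then set $e_t=1$. Otherwise a known unitary has been applied, so we undo it and set $e_t=0$. In either case the register is unentangled from the memory, and we discard it.

**One block.** Start the qubit in $|+\rangle$ and run $m$ rounds. For each $f$, the learner can compute
$$A_f=\sum_{t}e_ts_t\,\alpha(f(z_t)).$$
The qubit is now in the state $e^{iA_{f_\star}Z}|+\rangle$.

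Draw $\zeta$ uniformly from $\{0,\pi/4\}$, apply $e^{-i\zeta Z}$, and measure $X$. The outcome $y=\pm1$ has conditional mean $\cos(2A_{f_\star}-2\zeta)$. Give $f$ the score
$$S_f=2y\cos(2A_f-2\zeta)\in[-2,2].$$
Averaging over $y$ and $\zeta$ gives $\cos(2A_f-2A_{f_\star})$.

Put $b=2\alpha(f)-2\alpha(f_\star)$ and $w_\star=w(f_\star)$. The triples $(z_t,s_t,e_t)$ are i.i.d., so $\mathbb ES_f=\operatorname{Re}\lambda^m$, where $\lambda=\mathbb E\exp(ie_ts_tb(z_t))$. Thus $|\lambda|\le1$ and
$$1-\lambda=\mathbb E_\pi[w_\star(1-\cos b)]-i\,\mathbb E_\pi[w_\star\sigma\sin b].$$
In particular, $\mathbb ES_{f_\star}=1$.

**The size of $1-\lambda$.** Let $h=f-f_\star$. Then $2|h|\le|b|\le\min\{4|h|,\pi\}$. Using $1-\cos b\ge2b^2/\pi^2$, the real part gives
$$|1-\lambda|\ge\tfrac25\,\mathbb E_\pi h^2.$$

Since $w_\star\alpha'(f_\star)=1$, Taylor's theorem gives $|w_\star b-2h|\le8h^2$. Also $|\sin b-b|\le b^2/2\le8h^2$. The imaginary part therefore gives
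$$|1-\lambda|\ge2|\mathbb E_\pi[\sigma h]|-16\,\mathbb E_\pi h^2.$$
Combining the two bounds,
$$\iota(h;\pi,\sigma)\le23\,|1-\lambda|.\tag{4}$$

**Doubling.** We claim that if $|1-\lambda|\ge2^{-k}$, then $\operatorname{Re}\lambda^{2^j}\le7/8$ for some $0\le j\le k$.

Suppose that $|1-\lambda^{2^j}|<1/2$ for all such $j$. Then the principal logarithm doubles at each squaring, so
$$2^k|\operatorname{Log}\lambda|=|\operatorname{Log}\lambda^{2^k}|\le\ln2.$$
Since $|\lambda|\le1$, we get $|1-\lambda|\le|\operatorname{Log}\lambda|<2^{-k}$, a contradiction. Hence some $\mu=\lambda^{2^j}$ has $|1-\mu|\ge1/2$. For that $\mu$, we have $\operatorname{Re}\mu\le1-|1-\mu|^2/2\le7/8$.

**The procedure.** Let $J_0=\lceil\log_2T\rceil$ and $L=\lceil2048\ln(2T^2(J_0+1))\rceil$. Draw $J\in\{0,\dots,J_0\}$ with $\Pr[J\ge j]=2^{-j}$. For each $j\le J$, run $L$ blocks of length $2^j$, and reject every $f$ whose average score on these blocks is below $15/16$.

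The expected length is $\Lambda=L(J_0+1)$. By Hoeffding's inequality, a one-sided deviation of $1/16$ has probability at most $e^{-L/2048}$. A union bound over $j$ proves the claim about $f_\star$.

Now write $\iota=\iota(f-f_\star;\pi,\sigma)$. The remaining claim is trivial unless $\iota\ge23/T$. In that case, let $k$ be the least integer with $2^{-k}\le\iota/23$. Then $1\le k\le J_0$ and $\Pr[J\ge k]\ge\iota/46$.

Given $J\ge k$, inequality (4) and the doubling claim show that some executed level has mean score at most $7/8$. That level rejects $f$ with probability at least $1/2$. So $f$ is rejected with probability at least $\iota/92$. ∎

### A.2 One Phase

Assume for now that $f_\star\in\mathcal F_0$.

**Lemma 2.** *From any point in a phase with benchmark $v$, consider the subsequent steps up to a stopping time of at most $T$ steps. Their policies satisfy $\mathbb E\sum_i(v-V_{f_\star}(\pi_i))\le M$.*

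*Proof.* Consider a step with set $U$. Let $\rho$ be the conditional expectation of the fraction of $U$ that it removes. By Lemma 1, both $\operatorname{avg}_f\iota(f-f_\star;\pi,\sigma)$ and $\operatorname{avg}_f\iota(f-f_\star;\pi,1)$ are at most $92\rho+23/T$.

The mean $g_U$ minimizes average squared distance. For the linear term, the triangle inequality gives
$$\operatorname{avg}_f|\mathbb E_\pi[\sigma(f-g_U)]|\le2\operatorname{avg}_f|\mathbb E_\pi[\sigma(f-f_\star)]|.$$
Hence $I_U(\pi,\sigma)\le2\operatorname{avg}_f\iota(f-f_\star;\pi,\sigma)$. Since $v\le\min_{f\in U}V_f^*$,
$$
\begin{aligned}
v-V_{f_\star}(\pi)&\le\Delta_U(\pi)+\operatorname{avg}_f\mathbb E_\pi[f-f_\star]\\
&\le\bar C/T+(2\bar C+1)(92\rho+23/T)\\
&\le\bar C\,(276\rho+70/T).
\end{aligned}
$$
On every run, the fractions removed sum to at most $\sum_{j\le N}1/j\le1+\ln N$. Summing over steps and taking expectations proves the lemma. ∎

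### A.3 Completing the Proof

Follow the algorithm for $T$ steps, continuing past round $T$ if necessary. Each step takes at least one round and has conditional expected length $2\Lambda$. The regret of a round is nonnegative. The regret over $T$ rounds is therefore at most $2\Lambda\,\mathbb EG$, where
$$G=\sum_{i\le T}\big(V^*_{f_\star}-V_{f_\star}(\pi_i)\big).$$

Call the run *bad* if, during these steps, $f_\star$ is rejected or $V^*_{f_\star}$ leaves $[v_-,v_+]$. Rejection has probability at most $1/T$. Without rejection, an empty $U$ implies $V^*_{f_\star}<v$, so updates of $v_+$ are correct.

An update of $v_-$ is wrong only if $V^*_{f_\star}<v-\epsilon/3$. In that case, every step falls short of $v$ by more than $\epsilon/3$. Put $n=\lceil6M/\epsilon\rceil$. If $n>T$, the update cannot occur within our $T$ steps.

Otherwise, Lemma 2 shows that, from any point, the phase takes $n$ further steps with probability at most $3M/(\epsilon n)\le1/2$. It therefore exhausts its budget with probability at most $T^{-2}$. Summing over phases, the run is bad with probability $O(1/T)$.

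Now consider a search phase that starts with a correct interval. It has $V^*_{f_\star}-v\le\epsilon/3$. By Lemma 2, its expected contribution to $G$ is at most
$$M+\tfrac\epsilon3\lceil2\log_2T\rceil\lceil6M/\epsilon\rceil=O(M\log T).$$

Each update shrinks the interval by a factor $2/3$. If the final interval is correct, the last phase has $V^*_{f_\star}-v\le1/T$ and contributes at most $M+1$. All remaining steps occur on bad runs, and they contribute $O(1)$ in expectation.

Thus $\mathbb EG=O(M\log^2T)$, and the regret is $O(M\log^4T)$.

Finally, for general $f_\star$, choose $f_0\in\mathcal F_0$ within $T^{-2}$ of it. Couple the first $T$ rounds under the two models.

- In each round, the probability of $e_t=1$ changes by at most $2T^{-2}$.
- In a block of length $m$, the probability of $y=1$ changes by at most $2mT^{-2}$.

The records therefore differ with probability at most $4/T$. The regret of any policy changes by at most $2T^{-2}$ per round. So the total regret changes by $O(1)$. ∎

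## B Proof of Theorem 2

**Theorem (Restatement of Theorem 2).** *For classes with values in $[1/4,3/4]$, we have $R_T^{(q)}\ge C_T/(4000q^2)-1$.*

### B.1 A Hybrid Argument with Fresh Contexts

We use the one-qubit oracles $O(p)=e^{-i\vartheta(p)Y}$, where $\vartheta(p)=\arcsin\sqrt p$.

Purify the learner's memory, and defer the measurements of each round to the end of that round. Given the previous record $\omega$ and the new pair $z$, the learner then applies a unitary $W_{\omega z}(p)$ followed by a projective measurement $\{P_y\}$. The measurement may depend on $\omega$ and $z$.

Each call has the form $e^{-i\vartheta(p)H}$ with $H$ Hermitian and $\|H\|\le1$. This includes a controlled choice among $I$, $O$ and $O^\dagger$. On $[1/4,3/4]$, we have $(\vartheta')^2\le4/3$ and $|\vartheta''|\le1.6$. The product rule gives
$$\|W_{\omega z}'(p)\|\le2q,\qquad\|W_{\omega z}''(p)\|\le3q^2.\tag{5}$$

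Under a reward function $f$, a round following $\omega$ is described by the isometry
$$J^f_\omega\psi=\bigoplus_{z=(x,a),\,y}\sqrt{\mathcal D(x)\pi_\omega(a\mid x)}\;P_yW_{\omega z}(f(z))\,\psi.$$
Let $J_t^f$ be the direct sum of these isometries over the records preceding round $t$. Put $\Psi_t^f=J_t^f\cdots J_1^f\Psi_0$, where $\Psi_0$ includes any initial randomization. The component of $\Psi_t^f$ at a record is the memory state, scaled by the square root of that record's probability.

Fix a reference function $g$ with values in $[1/4,3/4]$. Let $\psi_\omega$ be the normalized memory state at $\omega$ under $g$, or zero if $\omega$ has probability zero under $g$. Define
$$K_\omega=(J_\omega^f)^\dagger J_\omega^g-I=\mathbb E_{\pi_\omega}\big[W_{\omega z}(f(z))^\dagger W_{\omega z}(g(z))-I\big]$$
and $r_\omega(f)=\|K_\omega\psi_\omega\|$. We write $r_t(f)$ for its value at the record preceding round $t$.

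**Lemma 3.** *Let $\tau\le T$ be a stopping time of the record. Let $E$ be an event determined at time $\tau$, on which $\sum_{t\le\tau}r_t(f)\le\delta$. Then*
$$\Pr\nolimits_f[E]\ge\Pr\nolimits_g[E]-\delta-\sqrt{2\delta}.$$

*Proof.* Halt the interaction before round $t$ if $t>\tau$ or $r_1+\dots+r_t>\delta$. Both conditions are determined by the preceding record. After halting, replace both isometries by the identity, so that subsequent $r_t$ vanish.

This changes neither probability of $E$, and now $\sum_tr_t\le\delta$ on every path. The probabilities of a measurement event in two unit vectors differ by at most their distance. It therefore suffices to bound $\|\Psi_T^g-\Psi_T^f\|$.

Let $K_t$ be the direct sum of the $K_\omega$ preceding round $t$. Projecting onto the range of $J_t^f$ gives
$$(J_t^g-J_t^f)\Psi_{t-1}^g=J_t^fK_t\Psi_{t-1}^g+n_t,\qquad n_t\perp\operatorname{range}J_t^f.$$
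Telescoping yields $\Psi_T^g-\Psi_T^f=\sum_tm_t+\sum_t\tilde n_t$, where
$$m_t=J_T^f\cdots J_t^fK_t\Psi^g_{t-1},\qquad\tilde n_t=J_T^f\cdots J_{t+1}^fn_t.$$

*Orthogonal terms.* For $s<t$, the image of $n_s$ at time $t$ lies in the range of $J_t^f$. So the $\tilde n_t$ are mutually orthogonal. Moreover,
$$\|(J_\omega^g-J_\omega^f)\psi_\omega\|^2=-2\operatorname{Re}\langle\psi_\omega,K_\omega\psi_\omega\rangle\le2r_\omega.$$
Hence $\|\sum_t\tilde n_t\|^2=\sum_t\|n_t\|^2\le2\,\mathbb E_g\sum_tr_t\le2\delta$.

*Coherent terms.* Let $m_t(\ell)$ be the component of $m_t$ at a final record $\ell$. It vanishes if $r_t(\ell)=0$. Omitting such terms, Cauchy–Schwarz gives
$$\Big\|\sum_tm_t(\ell)\Big\|^2\le\delta\sum_t\frac{\|m_t(\ell)\|^2}{r_t(\ell)}.$$
Fix a record $\omega$ preceding round $t$. Later maps are isometries that only extend the record, so
$$\sum_{\ell\text{ extending }\omega}\|m_t(\ell)\|^2=\Pr\nolimits_g[\omega]\,r_\omega^2.$$
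Summing over $\ell$ gives $\|\sum_tm_t\|^2\le\delta\,\mathbb E_g\sum_tr_t\le\delta^2$. The triangle inequality completes the proof. ∎

**Lemma 4.** *If $g=g_U$, then every record $\omega$ satisfies*
$$\operatorname{avg}_{f\in U}r_\omega(f)\le4q^2\max_\sigma I_U(\pi_\omega,\sigma).$$

*Proof.* Put
$$u(z)=\frac1{2q}\,W'_{\omega z}(g(z))^\dagger\,W_{\omega z}(g(z))\,\psi_\omega.$$
By (5), $\|u(z)\|\le1$. The map $u$ does not depend on $f$. Taylor's theorem and (5) give
$$r_\omega(f)\le2q\,\big\|\mathbb E_{\pi_\omega}[(f-g)u]\big\|+\tfrac32q^2\,\mathbb E_{\pi_\omega}(f-g)^2.$$
Average over $f$ and apply (1). ∎

### B.2 Completing the Proof

Fix a learner and a set $U$. Put $g=g_U$, and let $C$ be the infimum in (2) for this set. Let $B=C/(2000q^2)$ and $\delta=1/50$. We show that the regret is at least $B/2-1$ under some $f\in U$. We may assume $B\ge1$.

By the definition of $C$, every policy satisfies
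$$\Delta_U(\pi)\ge C\Big(\frac1T+\max_\sigma I_U(\pi,\sigma)\Big).\tag{6}$$
Let $\tau$ be the first round with $\sum_{t\le\tau}\Delta_U(\pi_t)\ge B$. By (6), $\tau\le T$. Since $\Delta_U\le1/2$, the sum at time $\tau$ is at most $2B$.

For $f\in U$, define
$$\Sigma_f=\sum_{t\le\tau}\Big(r_t(f)+\big|\mathbb E_{\pi_t}[f-g]\big|\Big),\qquad E_f=\{\Sigma_f\le\delta\}.$$
Lemma 4 and (6) show that, on every path,
$$\operatorname{avg}_f\Sigma_f\le5q^2\sum_{t\le\tau}\max_\sigma I_U(\pi_t,\sigma)\le\frac{10q^2B}C=\frac\delta4.$$
By Markov's inequality, some $f\in U$ has $\Pr_g[E_f]\ge3/4$. Lemma 3 then gives $\Pr_f[E_f]\ge3/4-0.22>1/2$.

On $E_f$,
$$\sum_{t\le\tau}\big(V_f^*-V_f(\pi_t)\big)\ge\sum_{t\le\tau}\Delta_U(\pi_t)-\sum_{t\le\tau}\big|\mathbb E_{\pi_t}[f-g]\big|\ge B-\delta.$$
The regret of every round is nonnegative, so the regret under $f$ is at least $(B-\delta)/2$. Taking the supremum over $U$ proves the theorem. ∎

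### B.3 Learners That Measure Before Acting

We prove the last assertion of Corollary 1(b). Let $U=\{\pm\gamma\chi_j\}$, so that $g\equiv1/2$.

Since $O(1-p)=e^{-i\pi Y/2}O(p)^\dagger$, one call for action $+1$ simulates one call for action $-1$. Any learner that measures before acting can therefore be simulated within our protocol. The simulator always plays $+1$, passes on the context, records the simulated action $\hat a_t$, and answers the simulated calls.

Set
$$n=\min\Big\{T,\ \Big\lfloor\frac1{1600q^2(\gamma^2+\gamma/\sqrt m)}\Big\rfloor\Big\}.$$
By Lemma 4, $\operatorname{avg}_\phi\sum_{t\le n}r_t(f_\phi)\le\delta/8$ on every path. On every path, at least half of the $\phi\in U$ also satisfy $\sum_{t\le n}\hat a_t\phi(x_t)\le0$. Hence, for some $\phi$, the event
$$\Big\{\sum_{t\le n}r_t(f_\phi)\le\delta,\quad\sum_{t\le n}\hat a_t\phi(x_t)\le0\Big\}$$
has probability at least $3/8$ under $g$. By Lemma 3, it has probability at least $1/8$ under $f_\phi$.

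On this event, the simulated learner loses $\sum_{t\le n}(\gamma-\hat a_t\phi(x_t))\ge\gamma n$. Its regret is therefore at least
$$\gamma n/8\ge\Omega\big(\min\{\sqrt T,\sqrt m\}/q^2\big)-1.\qquad∎$$
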